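# Tight Bounds for the Similarity Control Problem with Required Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** The similarity control problem with required events asks for a supervisor under which a nondeterministic plant is covariant-contravariant simulated by a specification. For finite state sets $X$ and $Z$, the known time bound is $4^{|X||Z|}$ up to polynomial factors. This paper lowers the base to $2$ and proves, with no complexity assumption, that no deterministic random access algorithm achieves a smaller base. Some solvable instances also need supervisors with $2^{(1-o(1))|X||Z|}$ states. The solvability condition and the maximally permissive supervisor are extended to nonblocking control under partial observation. Finally, bisimilarity control is shown to be EXPTIME-complete, with a deterministic time exponent of order $|X|\log|Z|$.

## 1 Introduction

Supervisory control theory [14] studies how to restrict a discrete event system, the plant, so that it conforms to a specification. For nondeterministic automata, conformance is usually expressed by simulation or bisimulation. Let $X$ and $Z$ be the finite state sets of the plant and the specification, let $\Sigma$ be the event set, and let $O^*$ hide factors polynomial in the input size.

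Solvability of the similarity control problem reduces to a polynomial-time simulation check [11]. Li and Takai [12] treat its nonblocking version under partial observation. Bisimilarity control is polynomial if the specification is deterministic [15] or the controller sees the plant's state [13]. In general, the original method [19] takes doubly exponential time, and later methods [6, 16] take singly exponential time.

Wang, Zhu, van Glabbeek, Zhang and Li [17] place both problems in one framework by introducing *required events*. Their main theorem characterizes solvability by a family of subsets of $X\times Z$, called a controllability set. They obtain a maximally permissive supervisor with at most $2^{|X||Z|}$ states and state the time bound
$$O\big(|\Sigma|\,|X|^4|Z|^4\,2^{2|X||Z|}\big).$$
This is also the best bound for bisimilarity control in their comparison. They give no lower bound and leave nonblocking control open.

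A small example shows why sets of pairs arise. Suppose the plant may be in $x_1$ or $x_2$, both offer a required event *cancel*, and the supervisor cannot tell them apart. Let $x_1$ be matched with a specification state that has a *cancel* transition, and $x_2$ with one that has none. Each pair is harmless alone, but together they demand that *cancel* be both enabled and disabled. We show that such conflicts let almost every pair in $X\times Z$ store almost one bit of a computation.

The results are the following.

(1) The main theorem of [17] and its maximally permissive supervisor extend to nonblocking control by supervisors that do not change state on unobservable events (Theorem 1).

(2) The problem of [17] is decidable in time $O(\mu)$, where $\mu=|\Sigma||X|^2|Z|^2\,2^{|X||Z|}$. The extended problem is decidable in time $\mu^{1+o(1)}$ (Theorem 2).

(3) The base $2$ is optimal, both for the number of supervisor states (Theorem 3) and for deterministic running time (Theorem 4). The problem is EXPTIME-complete. These bounds are unconditional and hold with nine events, only one of which is required.

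(4) Bisimilarity control is EXPTIME-complete. It is decidable in deterministic time $O^*((|Z|+1)^{2|X|})$ but, for some $c>0$, not in time $O^*(|Z|^{c|X|})$ (Theorem 5). Here the event set is part of the input.

We know of no earlier exponential lower bound for either control problem. The closest results are the EXPTIME-completeness of common implementation and of thorough refinement for modal specifications [2, 3]. Deriving unconditional bounds from games and diagonalization is classical; see [1]. To lose no constant factor in the exponent, we adapt the simulation of random access machines by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [9] and Heath [8].

Section 2 fixes notation. Sections 3 and 4 give the solvability condition and the algorithm. Sections 5 and 6 prove the lower bounds. Section 7 treats bisimilarity and range control, and Section 8 concludes. The appendix contains the simulation of random access machines.

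## 2 Preliminaries

An automaton consists of a state set, a finite event set $\Sigma$, a labeled transition relation and a nonempty set of initial states. We write $G=(X,\Sigma,\to,X_0)$ for the plant, $R=(Z,\Sigma,\to,Z_0)$ for the specification and $S=(Y,\Sigma,\to,Y_0)$ for a supervisor. The sets $X$ and $Z$ are finite. The uncontrollable events $\Sigma_{uc}\subseteq\Sigma$ and required events $\Sigma_r\subseteq\Sigma$ are given.

**Definition 1.** The automaton $S\|G$ has states $Y\times X$ and initial states $Y_0\times X_0$, and $(y,x)\xrightarrow{\sigma}(y',x')$ iff $y\xrightarrow{\sigma}y'$ and $x\xrightarrow{\sigma}x'$. The supervisor is *admissible* if $x\xrightarrow{\sigma}$ implies $y\xrightarrow{\sigma}$ for all reachable $(y,x)$ and all $\sigma\in\Sigma_{uc}$.

**Definition 2.** A relation $\Phi$ between the states of two automata is a *simulation* if the following hold.

- Each initial state of the first automaton is related to an initial state of the second.
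- If $(p,q)\in\Phi$ and $p\xrightarrow{\sigma}p'$, then $q\xrightarrow{\sigma}q'$ for some $q'$ with $(p',q')\in\Phi$.

It is a *cc-simulation* if it also satisfies the backward condition:

- If $(p,q)\in\Phi$, $\sigma\in\Sigma_r$ and $q\xrightarrow{\sigma}q'$, then $p\xrightarrow{\sigma}p'$ for some $p'$ with $(p',q')\in\Phi$.

It is a *bisimulation* if $\Phi$ and $\Phi^{-1}$ are simulations. The existence of such relations is written $\sqsubseteq$, $\sqsubseteq_{cc}$ and $\simeq$, respectively.

An *algorithm* is a deterministic random access program whose numbers have length polynomial in the input length. Arithmetic, bitwise, comparison and indirect addressing instructions have unit cost. At exponential running times, this model covers word RAMs and multitape Turing machines.

A configuration of an alternating Turing machine is *winning* if it is the root of a finite accepting computation tree. Space bounds apply to all computation paths. Every language in EXPTIME is accepted by a one-tape alternating machine in polynomial space [5].

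## 3 The Nonblocking Problem under Partial Observation

This section states both problems and characterizes their solvability.

**Problem Formulation.** The *basic problem* [17] asks for an admissible $S$ with a cc-simulation $\Phi$ from $S\|G$ to $R$. In the *extended problem*, observable events $\Sigma_o\subseteq\Sigma$ and marked states $X_m\subseteq X$, $Z_m\subseteq Z$ are also given, and three conditions are added:

- If $y\xrightarrow{\sigma}y'$ and $\sigma\notin\Sigma_o$, then $y'=y$.
- If $((y,x),z)\in\Phi$ and $x\in X_m$, then $z\in Z_m$.
- Every reachable state of $S\|G$ can reach $Y\times X_m$ (nonblockingness).

The basic problem is the case $\Sigma_o=\Sigma$, $X_m=X$, $Z_m=Z$.

For $W'\subseteq X\times Z$, put
$$\mathrm{pre}_\sigma(W')=\{(x,z):\text{for all }x\xrightarrow{\sigma}x'\text{ there is }z\xrightarrow{\sigma}z'\text{ with }(x',z')\in W'\}.$$
Write $W\overset{\sigma}{\Rightarrow}W'$ if $W\subseteq\mathrm{pre}_\sigma(W')$ and, in case $\sigma\notin\Sigma_o$, also $W'=W$. Call $W$ *initial* if each $x\in X_0$ has some $z\in Z_0$ with $(x,z)\in W$.

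**Definition 3.** A family $E$ of subsets of $X\times Z$ is *closed* if each $W\in E$ satisfies the following.

(a) For each $\sigma\in\Sigma_{uc}$ there is $W'\in E$ with $W\overset{\sigma}{\Rightarrow}W'$.

(b) If $(x,z)\in W$, $\sigma\in\Sigma_r$ and $z\xrightarrow{\sigma}z'$, there are $x\xrightarrow{\sigma}x'$ and $W'\in E$ with $(x',z')\in W'$ and $W\overset{\sigma}{\Rightarrow}W'$.

(c) If $(x,z)\in W$ and $x\in X_m$, then $z\in Z_m$.

(d) If $(x,z)\in W$, some word labels both a path of $G$ from $x$ to $X_m$ and a $\Rightarrow$-path from $W$ inside $E$.

A *controllability set* is a closed family with an initial member. For such $E$, let $\mathcal B(E)$ be the automaton with states $E$, transitions $\Rightarrow$, and the initial members of $E$ as initial states.

In the basic case, (c) and (d) hold trivially and this is the notion of [17]. The next two lemmas follow the pattern of Lemmas 3 and 4 there.

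**Lemma 1.** If $E$ is a controllability set, then $\mathcal B(E)$ solves the extended problem.

*Proof.* Let $\Phi=\{((W,x),z):(x,z)\in W\in E\}$. It is a simulation by the definitions of initial sets and of $\Rightarrow$. It satisfies the backward condition by (b) and the marking condition by (c). Admissibility follows from (a), and unobservable events do not change the state of $\mathcal B(E)$. Since $\Phi$ is a simulation, each reachable $(W,x)$ has $(x,z)\in W$ for some $z$. Hence (d) gives nonblockingness. $\square$

**Lemma 2.** Let $S$ and $\Phi$ solve the extended problem, and put
$$\theta_y=\{(x,z):((y,x),z)\in\Phi\text{ and }(y,x)\text{ is reachable}\}.$$
Then $\{\theta_y:y\in Y\}$ is a controllability set, $\theta_y$ is initial for $y\in Y_0$, and $y\xrightarrow{\sigma}y'$ implies $\theta_y\overset{\sigma}{\Rightarrow}\theta_{y'}$.

*Proof.* The claim about $Y_0$ follows from the initial condition on $\Phi$. Let $y\xrightarrow{\sigma}y'$, $(x,z)\in\theta_y$ and $x\xrightarrow{\sigma}x'$. Then $(y',x')$ is reachable and is related to a $\sigma$-successor of $z$. Thus $\theta_y\subseteq\mathrm{pre}_\sigma(\theta_{y'})$. Moreover, $y'=y$ if $\sigma$ is unobservable. This proves the last claim.

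For (a), if $x\xrightarrow{\sigma}$ for some $(x,z)\in\theta_y$, admissibility gives $y\xrightarrow{\sigma}y'$, and we take $\theta_{y'}$. Otherwise $\theta_y\overset{\sigma}{\Rightarrow}\theta_y$ holds vacuously. For (b), the backward condition gives $(y,x)\xrightarrow{\sigma}(y',x')$ with $(x',z')\in\theta_{y'}$. Condition (c) is the marking condition. For (d), take a path from $(y,x)$ to $Y\times X_m$ and apply $\theta$ to its first components. $\square$

A union of closed families is closed, so there is a greatest closed family $E^\uparrow$. It determines solvability.

**Theorem 1.** The extended problem is solvable iff $E^\uparrow$ has an initial member. In that case $\mathcal B(E^\uparrow)$ is a solution with at most $2^{|X||Z|}$ states. It is maximally permissive: $S\|G\sqsubseteq\mathcal B(E^\uparrow)\|G$ for every solution $S$.

*Proof.* The first two claims follow from Lemmas 1 and 2. By Lemma 2, every $\theta_y$ lies in $E^\uparrow$, and the pairs $((y,x),(\theta_y,x))$ form a simulation. $\square$

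## 4 Synthesis of Maximally Permissive Supervisors

The relation $\Rightarrow$ can be tested in polynomial time, so synthesis amounts to computing $E^\uparrow$. The algorithm of [17] compares all pairs $W,W'$. We avoid this by moving from $W$ up to $\mathrm{pre}_\sigma(W')$ one element at a time.

Condition (c), and the instances of (a) and (b) for unobservable events, involve only $W$ itself. Let $E_0$ be the family of sets that satisfy them. The other instances of (a) and (b) are indexed by *tasks*, each with an observable event $\sigma$:

- For $\sigma\in\Sigma_{uc}$, the task $(\sigma)$ is *due* at every $W$ and *served* by every $W'$.
- For $\sigma\in\Sigma_r$, the task $(\sigma,x,z')$ is due at $W$ if $(x,z)\in W$ and $z\xrightarrow{\sigma}z'$ for some $z$. It is served by $W'$ if $(x',z')\in W'$ for some $x\xrightarrow{\sigma}x'$.

**Definition 4.** For $E\subseteq E_0$, the graph $\mathcal G(E)$ has a sink and vertices $[\kappa,V]$, $[V,x]$ and $[\sigma,V,x]$. Here $\kappa$ is a task, $V\subseteq X\times Z$, $x\in X$ and $\sigma\in\Sigma_o$. Its edges are:

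1. $[\kappa,V]\to[\kappa,V\cup\{p\}]$ and $[\sigma,V,x]\to[\sigma,V\cup\{p\},x]$, for each pair $p\notin V$;
2. $[V,x]\to[\sigma,V,x']$, if $\sigma\in\Sigma_o$ and $x\xrightarrow{\sigma}x'$;
3. $[V,x]\to[V,x']$, if $x\xrightarrow{\sigma}x'$ and $V\overset{\sigma}{\Rightarrow}V$ for some $\sigma\notin\Sigma_o$;
4. $[V,x]\to\text{sink}$, if $x\in X_m$;
5. for each $W'\in E$, the edges *owned* by $W'$. These are all edges $[\sigma,\mathrm{pre}_\sigma(W'),x]\to[W',x]$, and an edge $[\kappa,\mathrm{pre}_\sigma(W')]\to\text{sink}$ for each task $\kappa$ with event $\sigma$ that $W'$ serves.

Parallel edges are counted with multiplicity. The *critical* vertices of $W$ are the $[\kappa,W]$ with $\kappa$ due at $W$, and the $[W,x]$ with $(x,z)\in W$ for some $z$.

**Lemma 3.** A set $W\in E\subseteq E_0$ satisfies (a)–(d) relative to $E$ iff all its critical vertices reach the sink in $\mathcal G(E)$.

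*Proof.* By edges 1 and 5, $[\kappa,W]$ reaches the sink iff $W\subseteq\mathrm{pre}_\sigma(W')$ for some $W'\in E$ serving $\kappa$. This is the instance of (a) or (b) indexed by $\kappa$.

Similarly, a path passes from $[W,x]$ to a next vertex of the form $[W',x']$ exactly when $W'\in E$, $W\overset{\sigma}{\Rightarrow}W'$ and $x\xrightarrow{\sigma}x'$ for some $\sigma$. So $[W,x]$ reaches the sink iff (d) holds for $x$. $\square$

We use one known result [4, Corollary 1.9]. In a directed graph with $e$ edges undergoing deletions, the set of vertices reachable from a fixed vertex can be maintained explicitly and deterministically in total time $e^{1+o(1)}$.

**Theorem 2.** Let $\mu=|\Sigma||X|^2|Z|^2\,2^{|X||Z|}$. One can compute $E^\uparrow$, and hence decide the extended problem, in time $\mu^{1+o(1)}$. If $X_m=X$, and in particular for the basic problem, time $O(\mu)$ suffices.

*Proof.* There are $O(|\Sigma||X||Z|)$ tasks, and each $\mathrm{pre}_\sigma(W')$ is computable in time $O(|X|^2|Z|^2)$. So $E_0$, $\mathcal G(E_0)$ and the critical vertices can be constructed in time $O(\mu)$.

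Start with $E=E_0$. Whenever a critical vertex of some $W\in E$ does not reach the sink, remove $W$ and delete the edges it owns. As long as $E^\uparrow\subseteq E$, the graph $\mathcal G(E)$ contains $\mathcal G(E^\uparrow)$, so by Lemma 3 no member of $E^\uparrow$ is removed. The final family is closed by Lemma 3, and therefore equals $E^\uparrow$. Applying [4] to the reversed graph gives the first bound.

If $X_m=X$, only the sink and the vertices $[\kappa,V]$ matter, and they form an acyclic graph. At each vertex, count the outgoing edges to vertices that still reach the sink. When a count becomes zero, decrement the counts of the predecessors. Each edge is handled a constant number of times. $\square$

## 5 A Lower Bound on the Size of Supervisors

From now on we work with the basic problem. Both of its lower bounds come from a game on a circular tape.

**Definition 5.** A *tape program* $\Pi$ is a finite automaton over $\mathit{Op}=\{\mathit{left},\mathit{right},\mathit{set},\mathit{clear}\}$, with states $Q$, one initial state $q_0$ and a set $Q_t\subseteq Q$ of *test states*.

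The game $\Pi[N]$ has positions $(q,H)$, where $H\subseteq\mathbb Z_N$ is the set of cells holding 1, numbered relative to the head. The four operations map $H$ to $H+1$, $H-1$, $H\cup\{0\}$ and $H\setminus\{0\}$, respectively.

Play starts at $(q_0,\emptyset)$. At $(q,H)$, Attacker picks an operation $o$ enabled at $q$, Defender picks a transition $q\xrightarrow{o}q'$, and play moves to $(q',o(H))$. Attacker wins if a position with $q\in Q_t$ and $0\in H$ occurs. Defender wins all other plays, finite or infinite. A position is *safe* if Defender has a winning strategy from it.

**Definition 6.** Let $n,m\ge2$ be coprime and $N=nm$. The plant $G_n$ has states $h$, $g$ and $x_i$ for $i\in\mathbb Z_n$, with $h$ initial. The specification $R_{\Pi,m}$ has the states of $Q$, states $z_j$ for $j\in\mathbb Z_m$, and $d,\top,\mathit{yes},\mathit{no}$, with $q_0$ initial. The table lists all transitions, with $q$ ranging over $Q$.

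| Event | Plant | Specification |
|---|---|---|
| each $o\in\mathit{Op}$ | $h\to h$ | the $o$-transitions of $\Pi$; $q\to\top$ if $\Pi$ does not enable $o$ at $q$; $d,\top\to\top$ |
| $\mathit{left}$ | $x_i\to x_{i+1}$ | $z_j\to z_{j+1}$ |
| $\mathit{right}$ | $x_i\to x_{i-1}$ | $z_j\to z_{j-1}$ |
| $\mathit{set}$ | $x_i\to x_i$; $h\to x_0$ | $z_j\to z_j$; $q\to z_0$ |
| $\mathit{clear}$ | $x_i\to x_i$ | $z_j\to z_j$; $z_0\to d$ |
| $\alpha$ | $h\to h$ | $q,\top\to\top$ |
| $\beta$ | $x_0\to x_0$ | $z_j,d,\top\to\top$ |
| $\gamma$ | $x_i\to x_i$ for $i\ne0$ | $z_j,\top\to\top$ |
| $\tau$ | $h,x_0\to g$ | $z_0\to\mathit{yes}$; $q\to\mathit{no}$ for $q\in Q_t$; every other state except $\mathit{yes}$ and $\mathit{no}$ goes to both |
| $r$ | $g\to g$ | $\mathit{yes}\to\mathit{yes}$ |

The event $r$ is the only required event and the only controllable event.

Thus $|X|=n+2$ and $|Z|=m+|Q|+4$. By the Chinese remainder theorem, cells correspond bijectively to pairs $(x_i,z_j)$. Put
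$$D(H)=\{(x_{c\bmod n},\,z_{c\bmod m}):c\in H\}.$$
A set $W$ *covers* $(q,H)$ if $\{(h,q)\}\cup D(H)\subseteq W$.

**Lemma 4.** The instance $(G_n,R_{\Pi,m})$ is solvable iff $(q_0,\emptyset)$ is safe in $\Pi[N]$. Moreover, for any controllability set $E$, the positions covered by members of $E$ include $(q_0,\emptyset)$, are all safe, and allow Defender to answer every move with a covered position.

*Proof.* Let $E$ be a controllability set. Apply (a) to $\alpha$, $\beta$ and $\gamma$ in turn. It follows that no member of $E$ contains a pair
$$(h,z_0),\qquad (x_0,q)\text{ with }q\in Q,\qquad\text{or}\qquad(x_i,d)\text{ with }i\ne0.\tag{1}$$

An initial member covers $(q_0,\emptyset)$. Let $W\in E$ cover $(q,H)$, let $o$ be enabled at $q$ in $\Pi$, and use (a) to choose $W'\in E$ with $W\overset{o}{\Rightarrow}W'$.

- By (1), the move $h\to h$ is matched by a transition $q\xrightarrow{o}q'$ of $\Pi$.
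- If $o=\mathit{set}$, then by (1) the move $h\to x_0$ is matched by $q\to z_0$.
- Pairs in $D(H)$ have unique successors, except for $(x_i,z_0)$ under $\mathit{clear}$. By (1), such a pair remains in $W'$ if $i\neq0$.

Hence $W'$ covers $(q',o(H))$.

Suppose a covered position had $q\in Q_t$ and $0\in H$. By (a) for $\tau$, some member of $E$ would contain both $(g,\mathit{no})$ and $(g,\mathit{yes})$. The second pair requires an $r$-successor by (b), but the first lies in no set $\mathrm{pre}_r(W')$. This is impossible, so Defender wins by staying in covered positions.

Conversely, let $(q_0,\emptyset)$ be safe. Put $J=\{(x,\top):x\ne g\}\cup\{(x_0,d)\}$. Let $E$ consist of

- the sets $\{(h,q)\}\cup D(H)\cup J$ with $(q,H)$ safe;
- the sets $D(H)\cup J$ with $H$ arbitrary;
- the singletons $\{(g,\mathit{yes})\}$ and $\{(g,\mathit{no})\}$.

This family has an initial member. Condition (b) concerns only $\{(g,\mathit{yes})\}$, which is its own $r$-successor. The singletons satisfy (a) vacuously. For any other $W\in E$, we choose $W'$ in (a) as follows.

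For $o\in\mathit{Op}$, suppose $W$ contains $(h,q)$ with $o$ enabled at $q$ in $\Pi$. Then take the set belonging to a safe successor position. Otherwise take $D(o(H))\cup J$. In both cases the pairs of $J$ are matched through $\top$, and a cleared pair $(x_0,z_0)$ is matched by $(x_0,d)$.

For $\alpha$, $\beta$ and $\gamma$, take $J$. For $\tau$, take $\{(g,\mathit{no})\}$ if $0\notin H$, and $\{(g,\mathit{yes})\}$ if $0\in H$. The latter choice works because a safe position with $0\in H$ has $q\notin Q_t$.

So $E$ is a controllability set, and Theorem 1 gives the equivalence. $\square$

A tape program can verify that a cell holds 0, but not that it holds 1. Constant-weight codes are the classical remedy for such one-sided tests [7]. Fix an even $b$ dividing $N$ and cut the tape into blocks of $b$ cells. Let $\mathcal C\subseteq\{0,1\}^b$ consist of the words with $b/2$ ones, so that $|\mathcal C|\ge2^b/(b+1)$.

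A program can offer Attacker a binary choice by enabling both shifts and then undoing the chosen one. It can offer Defender a choice by a nondeterministic $\mathit{left}$ followed by $\mathit{right}$. It can move by one block, or overwrite a block, with no choices at all.

It can also *read* a block. Defender names some $c\in\mathcal C$. The program passes over the block, is in a test state exactly at the zeros of $c$, and returns. Defender survives iff every 1 of the block is a 1 of $c$. Thus a codeword must be named truthfully, and Defender loses on a block with more than $b/2$ ones. The sizes of these routines do not depend on $N$.

**Theorem 3.** For every $\varepsilon>0$ and all sufficiently large $n$ and $m$, there is a solvable instance of the basic problem with nine events, $|X|\le n$ and $|Z|\le m$, in which every solution has at least $2^{(1-\varepsilon)nm}$ states.

*Proof.* We may assume $\varepsilon<1$. Choose $b$ with $\log_2|\mathcal C|\ge(1-\varepsilon/2)b$. At $q_0$, the program $\Pi$ lets Attacker move by one block, write a codeword of his choice, or have the current block read. It then returns to $q_0$.

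Let $n'$ be the largest prime at most $n-2$. Let $m'$ be the largest multiple of $b$ that is at most $m-|Q|-4$ and is not divisible by $n'$. Once $n'>b$, we have $m'\ge m-|Q|-4-2b$. By the prime number theorem, $N=n'm'\ge(1-\varepsilon/2)nm$ for large $n$ and $m$.

In any play of $\Pi[N]$, a block that is read is zero or a codeword. So $(q_0,\emptyset)$ is safe and $(G_{n'},R_{\Pi,m'})$ is solvable. By Lemma 2, a solution with state set $Y$ yields a controllability set $E$ with $|E|\le|Y|$.

Let $\mathcal H$ be the set of tapes all of whose blocks are codewords. For $H\in\mathcal H$, Attacker can reach $(q_0,H)$ without offering Defender a choice. By Lemma 4, some member of $E$ covers this position. A member covering it for two different $H,H'\in\mathcal H$ would also cover $(q_0,H\cup H')$. That position is unsafe, since some block has more than $b/2$ ones. Therefore
$$|Y|\ge|\mathcal H|=|\mathcal C|^{N/b}\ge2^{(1-\varepsilon)nm}.\qquad\square$$

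## 6 A Lower Bound on the Running Time

The same routines simulate alternating machines.

**Lemma 5.** Fix $b$ and a one-tape alternating machine $M$ with at most $|\mathcal C|$ tape symbols. From an input $u$ of length $\ell\ge1$, one can compute in polynomial time a tape program $\Pi_u$ with $O(\ell)$ states and the following property. If $b$ divides $N$ and $M$ uses at most $N/b$ cells on $u$, input included, then $M$ accepts $u$ iff $(q_0,\emptyset)$ is unsafe in $\Pi_u[N]$.

*Proof.* Represent the tape symbols by distinct codewords. First, Attacker may repeatedly write a blank and move by one block. When he stops, the program writes $u$, returns to its first symbol and simulates $M$.

Each simulated step reads the current block. Attacker then chooses the move in an existential state, and Defender chooses it in a universal state. The program writes and moves accordingly. On acceptance, it executes $\mathit{set}$ and enters a test state. On rejection, or if the named codeword is not a tape symbol, it stops.

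If $M$ accepts, Attacker first writes blanks on the whole tape. Defender must then read truthfully, and Attacker wins by following an accepting tree. If $M$ does not accept, Defender reads zero blocks as blanks and other blocks truthfully. She keeps the simulated configuration non-winning and never loses. $\square$

We also need a language whose alternating space matches the logarithm of its deterministic time up to lower-order terms.

**Lemma 6.** There is a language $L$ with the following properties, where $\ell$ is the input length.

(1) For no $\delta>0$ does an algorithm decide $L$ in time $O(2^{(1-\delta)\ell^4})$.

(2) An alternating machine accepts $L$ using one binary tape of $\ell^4+O(\ell)$ cells and further tapes of $O(\ell)$ cells.

*Proof.* Fix a self-delimiting binary encoding $\langle P\rangle$ of random access programs. Let $L$ consist of the words $u=\langle P\rangle0^i$ such that $P$ accepts $u$ within $2^{\ell^4}$ steps without forming a number of more than $2^\ell$ bits.

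Suppose an algorithm violated (1), and let $P$ be that algorithm with its answers interchanged. For large $i$, the run of $P$ on $u=\langle P\rangle0^i$ respects both limits. Then $u\in L$ iff $P$ accepts $u$ iff $u\notin L$, a contradiction. Part (2) is proved in the appendix. $\square$

**Theorem 4.** Solvability of the basic problem is EXPTIME-complete. For no $\varepsilon\in(0,1)$ does an algorithm decide it in time $O^*((2-\varepsilon)^{|X||Z|})$. Both lower bounds hold for nine events, one of which is the only required and the only controllable event.

*Proof.* Membership follows from Theorem 2. Let $M$ be a one-tape alternating machine that uses at most $K=K(\ell)$ cells, with $K$ a polynomial bound. Choose $b$ as Lemma 5 requires. Let $m$ be the least multiple of $b$ with $m^2\ge bK$, and put $n=m+1$. By Lemmas 4 and 5, $(G_n,R_{\Pi_u,m})$ is solvable iff $M$ does not accept $u$. This reduction takes polynomial time. As EXPTIME is closed under complement, it proves hardness.

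Now write $2-\varepsilon=2^{1-\eta}$, and let $a$ be a large constant. Convert the machine of Lemma 6 to one tape by placing its tapes side by side. Each cell of the binary zone stores $a$ bits and, possibly, a head position among them. The result has $K=\ell^4/a+O(\ell)$ and at most $(a+1)2^a+c_0$ symbols, where $c_0$ does not depend on $a$.

We can therefore take $b=a+O(\log a)$. Fix $a$ so large that $(1-\eta)b/a<1$. The instance produced by the reduction satisfies
$$|X||Z|=(m+3)(m+O(\ell))=\frac ba\,\ell^4+O(\ell^3).$$
An algorithm running in time $O^*(2^{(1-\eta)|X||Z|})$ would contradict Lemma 6(1). $\square$

The extended problem contains the basic one, so both lower bounds apply to it as well.

## 7 Relations to Other Control Problems

The *bisimilarity control problem* [19] asks for an admissible $S$ with $S\|G\simeq R$. It needs a different reduction, because every transition of $R$ must now be realized. The supervisor is still free to decide how nondeterministic choices in different parts of $R$ are combined, and we exploit this freedom. Checking a computation with many small automata goes back to Kozen [10].

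**Lemma 7.** Fix a one-tape alternating machine $M$. Given an input $u$ and a bound $K\ge\max(|u|,2)$ on the space used, one can construct in time $K^{O(1)}$ a bisimilarity control instance with $\Sigma_{uc}=\emptyset$ and $|X|=O(K/\log K)$. It is solvable iff $M$ does not accept $u$.

*Proof.* We may assume that the initial state is existential and that each non-halting state has two moves for each symbol. These are numbered 0 and 1 and may coincide. Head positions are taken modulo $K$.

A *letter* is a tuple $(q,p,a,c_1,c_2,c_3)$ with $q$ non-halting and $c_1,c_2,c_3$ bits. It announces that $M$ is in state $q$ and scans $a$ in cell $p$. It performs move $c_1\oplus c_2$ if $q$ is universal, and move $c_3$ otherwise.

We use $\nu=O(K/\log K)$ *monitors*, indexed by $\mathbb Z_\nu$. They are automata over the letters with disjoint state sets, and each has a dead state with a loop on every letter.

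- Monitor 0 has only its dead state.
- Monitor $i\in\{1,2\}$ stores a bit, initially 0. If this bit equals $c_i$, the monitor has transitions to both bit values. Otherwise it dies.
- Monitor 3 stores the state and head position of $M$.
- Each remaining monitor stores one segment of the tape, of at most $\lceil\log_2K\rceil$ cells.

Monitors of the last two kinds start with the initial configuration. They die if the announcement contradicts what they store, and otherwise update deterministically. Call a monitor state *tight* if it is not dead and, in the case of monitor 3, stores an accepting state.

The other events are $\mathit{start}$, $\tau$, and $r_{i,\lambda}$ for $i\in\mathbb Z_\nu$ and colors $\lambda\in\{1,2,3\}$. The plant has initial state $x_{\rm in}$. For all $i$, all letters $e$ and all colors $\lambda$, it has the transitions
$$x_{\rm in}\xrightarrow{\mathit{start}}x_i,\quad x_i\xrightarrow{e}x_i,\quad x_i\xrightarrow{\tau}x_i',\quad x_i'\xrightarrow{r_{i,\lambda}}x_{\rm end},\quad x_i'\xrightarrow{r_{i+1,\lambda}}x_{\rm end}.$$

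The specification contains the monitors. Its initial state $z_{\rm in}$ has a $\mathit{start}$-transition to the initial state of each. A state of monitor $i$ has $\tau$-transitions to all $(i,\lambda,\lambda')$ with $\lambda=\lambda'$ if it is tight, and to all with $\lambda\ne\lambda'$ otherwise. The state $(i,\lambda,\lambda')$ moves to $z_{\rm end}$ on $r_{i,\lambda}$ and on $r_{i+1,\lambda'}$.

A vector $v=(v_i)$ of monitor states is *live* if only $v_0$ is dead. A live vector encodes a configuration of $M$.

*Suppose $M$ accepts $u$*, and assume that $\Phi$ is a bisimulation from $S\|G$ to $R$. Say that $y$ *realizes* $v$ if $((y,x_i),v_i)\in\Phi$ for all $i$.

An initial state of $S$ has a $\mathit{start}$-successor $y$. Each $(y,x_i)$ is related to the initial state of some monitor $j$. Comparing the events possible after $\tau$ gives $\{j,j+1\}=\{i,i+1\}$, so $j=i$ because $\nu\ge3$. Thus $y$ realizes the initial vector.

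A state realizing $v$ has an $e$-successor for every letter $e$, because $v_0$ does. That successor realizes a componentwise $e$-successor of $v$. Choose truthful letters, with $c_1$ and $c_2$ the stored bits and $c_3$ following a finite accepting tree. We reach a state realizing a vector in which every component except $v_0$ is tight.

This state has a $\tau$-successor $y'$. Each $(y',x_i')$ is related to some $(i,\lambda_i,\lambda_i')$, where $\lambda_0\ne\lambda_0'$ and $\lambda_i=\lambda_i'$ for $i\ne0$. Both $\lambda_i'$ and $\lambda_{i+1}$ are the unique color $\lambda$ for which $y'$ enables $r_{i+1,\lambda}$. Hence $\lambda_0\ne\lambda_1=\dots=\lambda_{\nu-1}=\lambda_0$, a contradiction.

*Suppose $M$ does not accept $u$.* For each non-winning universal configuration $\xi$, let $f(\xi)$ be the number of a move to a non-winning configuration. Put $f(\xi)=0$ for all other $\xi$. Call $v$ *good* if it is not live, or if it encodes a non-winning $\xi$ and $v_1\oplus v_2=f(\xi)$. The initial vector is good.

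The supervisor moves from its initial state $y_{\rm in}$ to the initial vector on $\mathit{start}$. On letters, it has all componentwise transitions between good vectors. On $\tau$, it moves from $v$ to every coloring $\chi:\mathbb Z_\nu\to\{1,2,3\}$ such that
$$\chi(i)=\chi(i+1)\iff v_i\text{ is tight}\qquad\text{for all }i.$$
From $\chi$ it moves to $y_{\rm end}$ on each $r_{i,\chi(i)}$.

Relate $(y_{\rm in},x_{\rm in})$ to $z_{\rm in}$, $(v,x_i)$ to $v_i$, $(\chi,x_i')$ to $(i,\chi(i),\chi(i+1))$, and $(y_{\rm end},x_{\rm end})$ to $z_{\rm end}$. All bisimulation conditions are immediate, except that the transitions of $v_i$ must be matched.

Consider $v_i\xrightarrow{e}v_i'$. If $v$ is not live or $e$ kills a monitor, every successor vector is good. Otherwise $e$ performs a legal move of $\xi$, which is move $f(\xi)$ if $\xi$ is universal. The new configuration $\xi'$ is therefore non-winning. Prescribing $v_i'$ fixes at most one of the two new bits, so we can make their sum $f(\xi')$. In both cases some good successor has $i$-th component $v_i'$.

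Finally, consider $\tau$. A good vector has at least two components that are not tight. Contracting the edges $\{i,i+1\}$ with $v_i$ tight leaves a cycle of length at least two, which is 3-colorable. So a suitable $\chi$ exists. Permuting its colors realizes each $\tau$-successor of $v_i$. $\square$

**Theorem 5.** Solvability of the bisimilarity control problem is EXPTIME-complete. It is decidable in time $O^*((|Z|+1)^{2|X|})$, and there is $c>0$ such that no algorithm decides it in time $O^*(|Z|^{c|X|})$. The lower bounds hold for $\Sigma_{uc}=\emptyset$, with $\Sigma$ part of the input.

*Proof.* Merge the bisimilar states of $R$, which takes polynomial time, and put $\Sigma_r=\Sigma$. We refine [17, Corollary 3] as follows. The instance is solvable iff there is a closed family $E$ of *partial functions* from $X$ to $Z$ such that each $z\in Z_0$ occurs in a pair $(x,z)$, with $x\in X_0$, of an initial member of $E$.

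Given such a family, the relation in the proof of Lemma 1 is a bisimulation. Conversely, apply Lemma 2 to a bisimulation $\Phi$. Two states of $R$ related to the same state are bisimilar and hence equal, so each $\theta_y$ is a partial function. The condition on $Z_0$ follows from the initial condition on $\Phi^{-1}$.

There are $(|Z|+1)^{|X|}$ partial functions. For each such $W$ and each task due at $W$, count the remaining $W'$ that serve the task and satisfy $W\overset{\sigma}{\Rightarrow}W'$. Repeatedly remove a set with a zero count and update the other counts. This finds the greatest closed family of partial functions within the stated time.

Hardness follows from Lemma 7. For the last bound, apply Lemma 7 to a one-tape machine for $L$ with $K=O(\ell^4)$. Then $|X|\log_2|Z|\le c_1\ell^4$ for a constant $c_1$. By Lemma 6(1), we may take $c=1/(2c_1)$. $\square$

The authors of [17] expect that their problem cannot be reduced to the range control problem. Solvability of range control is decidable in polynomial time [18], so Theorems 4 and 5 confirm this for efficient reductions.

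**Corollary 1.** Neither solvability of the basic problem nor solvability of bisimilarity control reduces in polynomial time to solvability of range control.

## 8 Conclusion

For similarity control with required events, the worst-case deterministic running time and the worst-case number of supervisor states are both $2^{(1\pm o(1))|X||Z|}$, up to factors polynomial in the input size. Nonblockingness and partial observation do not change this exponent. For bisimilarity control, the time exponent has order $|X|\log|Z|$, and its exact constant remains open.

## A Appendix: Proof of Lemma 6(2)

Two ideas come from [8, 9]: memory records that are read only once, and a network that routes requests in their order of arrival. We give a full proof because the alternating machine can afford to store only one network address.

Malformed inputs are rejected at once, so let $u=\langle P\rangle0^i$. Call a computation *easy* if a Turing machine performs it in time $2^{O(\ell)}$.

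**Step 1: reading each record once.** Represent the memory of $P$ by a binary tree of depth $2^\ell$. Leaf records hold numbers, inner records hold two pointers, and a null pointer stands for a subtree of zeros.

A simulator runs $P$ and enforces the two limits in the definition of $L$. Its state $w_t$ at step $t$ has $2^{O(\ell)}$ bits. It contains $u$, $t$, a clock, the program counter, the current operands, the root pointer and a buffer for one path of the tree. It also contains at most one newly *emitted* record, whose pointer is $t$. In one step, the simulator may fetch one state $w_{t'}$ with $t'\le t$.

To access a memory cell, the simulator fetches the non-null records on the path to it. It then emits an updated copy of the whole path, from the leaf up. The fetched records no longer belong to the tree, so no pointer is fetched twice. The input is loaded by such accesses, and the simulator idles once the outcome is known.

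Each instruction takes $2^{O(\ell)}$ steps. So for a suitable $k=\ell^4+O(\ell)$ and $T=2^{k-1}$, a fixed bit of $w_{T-1}$ tells whether $u\in L$.

For $t<T$, let $\pi(t)\le t$ be the pointer fetched at step $t$. If there is none, put $\pi(t)=T+t$. Then $\pi$ is an injection into the $k$-bit numbers. It is easy to compute $w_0$ from $u$, and $\pi(t)$ from $w_t$. It is also easy to compute $w_{t+1}$ from $w_t$ together with $w_{\pi(t)}$, the latter being needed only if $\pi(t)\le t$.

**Step 2: addresses.** For $0\le i\le k$, let $p_i(t)$ be the first $i$ bits of $\pi(t)$, and put
$$j_i(t)=|\{t'<t:p_i(t')=p_i(t)\}|.$$
Injectivity gives $j_i(t)<2^{k-i}$. The concatenation $a_i(t)=p_i(t)j_i(t)$ is thus a $k$-bit word, and it determines $t$. Note that $a_0(t)=t$ and $a_k(t)=\pi(t)$.

A *stage* is a pair $(i,s)$ with $0\le i<k$ and $0\le s<k-i$. Stages are ordered lexicographically. Let $a_{i,s}(t)$ be $a_i(t)$ with its last $s$ bits replaced by those of $a_{i+1}(t)$. In the sequence of these words, followed by $a_k(t)$, consecutive words differ in at most one bit.

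For a fixed stage, $a_{i,s}(t)$ and bit $i+1$ of $\pi(t)$ together determine $t$. Indeed, they determine $p_{i+1}(t)$, $\lfloor j_i(t)/2^s\rfloor$ and $j_{i+1}(t)\bmod2^s$. If $t<t'$ shared these values, then
$$0<j_{i+1}(t')-j_{i+1}(t)\le j_i(t')-j_i(t)<2^s,$$
which contradicts the equality of the residues.

The numbers $j_{i+1}$ obey a local rule. If $j_i(t)=0$, then $j_{i+1}(t)=0$. Otherwise let $t^-<t$ be the step with $a_i(t^-)=a_i(t)-1$. Then
$$j_{i+1}(t)=\begin{cases}j_{i+1}(t^-)+1&\text{if }p_{i+1}(t)=p_{i+1}(t^-),\\ j_i(t^-)-j_{i+1}(t^-)&\text{otherwise.}\end{cases}\tag{2}$$

**Step 3: facts.** For each $t<T$, define the following strings, called *facts*.

| Fact | Contents | Address |
|---|---|---|
| $A_i(t)$, $0\le i\le k$ | $t,\ w_t,\ j_0(t),\dots,j_i(t)$ | $a_i(t)$ |
| $B_{i,s}(t)$, $(i,s)$ a stage | $t,\ w_t,\ j_0(t),\dots,j_{i+1}(t)$ | $a_{i,s}(t)$ |
| $C_{i,s}(t)$, $(i,s)$ a stage | $t,\ w_t,\ j_0(t),\dots,j_k(t),\ w_{t+1}$ | $a_{i,s}(t)$ |

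Each fact also contains a *label*: its letter, its subscripts and, for $B$ and $C$, bit $i+1$ of $\pi(t)$. Facts are padded to a common length $2^{O(\ell)}$. The *name* of a fact is its label together with its address. By Step 2, distinct facts have distinct names.

Each fact, with its name, is easily computed from $u$ and at most two premises:

1. $A_0(0)$ from no premise, and $A_0(t+1)$ from $C_{0,0}(t)$;
2. $B_{i,0}(t)$ from $A_i(t)$ and, if $j_i(t)>0$, from $B_{i,0}(t^-)$, using (2);
3. $B_{i,s+1}(t)$ from $B_{i,s}(t)$, and $A_{i+1}(t)$ from $B_{i,k-i-1}(t)$;
4. $C_{k-1,0}(t)$ from $A_k(t)$ and, if $\pi(t)\le t$, from $A_0(\pi(t))$;
5. every other $C_{i,s}(t)$ from the $C$-fact of $t$ at the next stage.

Order the facts by $t$. For equal $t$, use the order $A_0,B_{0,0},\dots,B_{0,k-1},A_1,\dots,A_k$, followed by the $C$-facts in decreasing order of stage. Then premises precede their conclusions. Moreover, the address of each premise arises from that of the conclusion by an *edit*: flipping at most one bit, or subtracting 1.

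It is easy to check whether given facts are the premises of a rule. So there is an easy function $F$ that, given $u$ and at most two facts, returns their conclusion and its name, or reports an error if no rule applies. The standard tableau circuit for $F$ has fan-in two and size $2^{O(\ell)}$, and its wiring is computable in space $O(\ell)$.

**Step 4: the alternating machine.** The machine verifies claims of the form "there is a fact with this name, and its $p$-th bit is $e$". It stores the address on the binary tape of length $k$, and everything else in $O(\ell)$ cells.

To verify a claim, it guesses the number of premises, and a label and an edit for each. It then universally selects one of the following checks:

- A given premise exists. For this, it guesses the first bit of that premise, applies the edit and verifies the resulting claim.
- The error output of $F$ is 0.
- A given bit of the name output by $F$ equals the corresponding bit of the stored name.
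- The $p$-th bit of the fact output by $F$ is $e$.

To check the value of a gate, the machine guesses input values that produce it and universally checks one of them. Input bits belonging to $u$, or to the fixed code of an absent premise, are checked directly. At an input bit of a premise, it applies the edit in place and continues with the claim about that bit. It never needs the old address again.

Every true claim has a finite accepting tree, by induction along the order of the facts. Conversely, suppose a claim has a finite accepting tree, and argue by induction on its height. The guessed premises exist and are determined by their names. All input bits that are checked are correct for these premises, so all gate values that are checked are correct. Hence $F$ returns a fact with the stored name whose $p$-th bit is $e$, and the claim is true.

The machine starts with the claim that the acceptance bit in $A_0(T-1)$ is 1. It therefore accepts exactly $L$, within the stated space. $\square$
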